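\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{{\bf E}}
\newcommand{\HH}{\mathcal H}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{{\bf P}}

\title{\bf A short proof of a corrected convergence theorem for the random regularization of the backward Burgers' equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a corrected form of the theorem of Nane, Tuan and Tuan on the backward Burgers' equation with noisy final value, source and coefficient. We correct the variance term and, in the existence assertion, replace a discontinuous cut-off by a Lipschitz one. Examples show that the printed statement fails at both places. Under the original smoothness assumptions, a single linear inequality then gives existence, uniqueness and the error estimate. The estimate also covers any solution obtained with the original cut-off. For suitable parameters it gives an algebraic rate at the initial time, where the printed rate is logarithmic.
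\end{abstract}

\section{Introduction}

We study the recovery of $u(\cdot,t)$, $0\le t\le T$, in the final value problem for the {\bf 1-D Burgers' equation}
\begin{equation}\label{problem}
\left\{\begin{array}{ll}
u_t-(A(x,t)u_x)_x=uu_x+G(x,t), &\quad (x,t)\in\Omega\times(0,T),\\
u(x,t)=0, &\quad x\in\partial\Omega,\\
u(x,T)=H(x), &\quad x\in\Omega,
\end{array}\right.
\end{equation}
with $\Omega=(0,\pi)$. This problem is ill-posed. Moreover, the functions $H,G,A$ are observed only at the points $x_k=\pi(2k-1)/(2n)$, $k=1,\dots,n$, and with noise:
\begin{equation}\label{noise}
\widetilde H_k=H(x_k)+\sigma_k\epsilon_k,\quad
\widetilde G_k(t)=G(x_k,t)+\vartheta\xi_k(t),\quad
\widetilde A_k(t)=A(x_k,t)+\overline\vartheta\xi_k(t).
\end{equation}
Here the standard normal variables $\epsilon_k$ and the Brownian motions $\xi_k$ are independent, and $0\le\sigma_k,\vartheta,\overline\vartheta\le V$.

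For deterministic data, the backward Burgers' equation was studied by Carasso \cite{Carasso} and by H\`ao, Duc and Thang \cite{Hao}. Nane, Tuan and Tuan \cite{NTT} treated the model \eqref{noise}. Following \cite{KNT}, they combined trigonometric regression with a variant of the quasi-reversibility method \cite{LL}. Their regularized problem involves constants $A_1>A_0\ge A$ and parameters $\beta_n,\rho_n,Q_n$. Their main result \cite[Theorem 3.1]{NTT} asserts that it has a unique solution, and that, if $R_n(0)\to0$, the mean square error at time $t$ is of order
\begin{equation}\label{printed}
R_n(t)=\exp\Big(\frac{16Q_n^2T}{A_1-A_0}\Big)e^{-2\rho_nt}
\max\Big(e^{2\rho_nT}\beta_n^{1/2}n^{-4\mu},\ e^{2\rho_nT}\beta_n^{-\mu_0},\ \rho_n^{-2\gamma}\Big).
\end{equation}
The exponents $\mu,\mu_0>1/2$ refer to the Sobolev smoothness of the data, and $\gamma\ge0$ to a Gevrey-type class assumed to contain $u$.

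This statement is false as printed, in two respects, and we prove it with the following corrections.
\begin{enumerate}
\item The factor $n^{-4\mu}$ is impossible at a fixed noise level (Remark \ref{rem:rate}). We replace it by $V^2/n$, which agrees with the variance computed in \cite[(2.31)]{KNT}. The order \eqref{printed} itself is recovered when, for instance, $\beta_n=O(n^{2/(2\mu_0+1)})$.
\item The cut-off of $uu_x$ used in \cite{NTT} is claimed to be Lipschitz. It is in fact discontinuous, and the regularized problem may have no solution (Remark \ref{rem:cutoff}). We prove existence and uniqueness for every cut-off that has the claimed property. We prove the error estimate for these cut-offs, and also for the original one whenever it admits a solution.
\end{enumerate}

The proof in \cite{NTT} changes the unknown, estimates five inner products and applies Gronwall's inequality. It relies on an operator lemma, a five-case lemma on the cut-off, and a regression theorem from \cite{KNT} that is uniform in time. It gives no argument for existence. In the closest later work, Tuan, Khoa and Au \cite{TKA} prove existence for a semilinear version of the scheme by a separate Faedo--Galerkin argument. The scheme is extended to white noise data in \cite{TKVA}, where the error is again estimated term by term.

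Our proof is also an energy argument, but it needs only one estimate, and that estimate concerns a \emph{linear} equation (Lemma \ref{lem:energy}). Applied to two iterates, it shows that the regularized problem is the fixed point equation of a contraction. Applied to the error, it cancels the nonlinear term and leaves one residual, measured in $H^{-1}$. This residual contains the errors in $G$ and $A$ and the error of regularization. Since it is integrated in time, only an elementary regression bound at a fixed time is needed. The only results quoted are Lions' theorem on linear parabolic equations and the contraction principle.

The exponential weight and the integration by parts of the coefficient error already occur in \cite{NTT}. Contraction in an exponentially weighted norm is Bielecki's device \cite{Bielecki}, and the regression computation is classical (see \cite{Eubank} and \cite[Section 2]{KNT}). Our estimate also gives an algebraic rate at $t=0$ (Remark \ref{rem:compare}). Rates of this kind were obtained by Nam \cite{Nam} for a truncation method with a time-independent operator and deterministic noise.

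The paper is arranged as follows. Section \ref{sec2} describes the regularized problem and proves the two lemmas. Section \ref{sec3} contains the theorem, its proof and the two counterexamples.

\section{Some Notation}\label{sec2}

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\Omega)$. For $p\ge1$ put $\psi_p(x)=\sqrt{2/\pi}\sin(px)$ and $f_p=\langle f,\psi_p\rangle$. We fix $0\le A_0<A_1$ and define the spaces $\HH^s$ and $\ZZ_\gamma$ by the norms
\[
\|f\|_s^2=\sum_{p\ge1}p^{2s}f_p^2,\qquad
\|f\|_{\ZZ_\gamma}^2=\sum_{p\ge1}p^{2+2\gamma}e^{2TA_1p^2}f_p^2 .
\]
These are the spaces $\HH^s(\Omega)$ of \cite{KNT} and $\ZZ_{\gamma,TA_1}(\Omega)$ of \cite{NTT}. On $\HH^1=H_0^1(\Omega)$ we have $\|f\|\le\|f\|_1=\|f_x\|$. Its dual is $\HH^{-1}$, and every $g\in L^2(\Omega)$ satisfies $\|g\|_{-1}\le\|g\|$ and $\|g_x\|_{-1}\le\|g\|$.

We write $\beta,\rho,Q$ for the positive parameters $\beta_n,\rho_n,Q_n$. From observations $\widetilde f_1,\dots,\widetilde f_n$ we form
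\[
\widehat f=\sum_{p^2\le\beta}\Big[\frac\pi n\sum_{k=1}^n\widetilde f_k\,\psi_p(x_k)\Big]\psi_p .
\]
Applied to \eqref{noise}, this defines $\widehat H$, $\widehat G$ and $\widehat A$.

\begin{lemma}\label{lem:regression}
Let $f\in\HH^{\mu_0}$ with $\mu_0>1/2$, and let $\beta<n^2$. Suppose that the errors $\widetilde f_k-f(x_k)$ are independent and centered, with variances at most $\sigma^2$. Then, with $c_0=2\sum_{l\ge1}l^{-2\mu_0}$,
\[
\E\|\widehat f-f\|^2\le\pi\sigma^2\beta^{1/2}n^{-1}+(1+c_0)\,\beta^{-\mu_0}\|f\|_{\mu_0}^2 .
\]
\end{lemma}

\begin{proof}
For an integer $j$, the mean $\frac1n\sum_k\cos(jx_k)$ equals $(-1)^l$ if $j=2ln$ with $l\in\mathbb Z$, and $0$ otherwise. Also $\pi\psi_p(x)\psi_q(x)=\cos(q-p)x-\cos(q+p)x$, and the sine series of $f$ converges absolutely. Hence, for $p\le\beta^{1/2}<n$,
\[
\operatorname{Var}\widehat f_p\le\frac{\pi\sigma^2}{n},\qquad
\E\widehat f_p-f_p=\sum_{l\ge1}(-1)^l\big(f_{2ln+p}-f_{2ln-p}\big).
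\]
The indices $2ln\pm p$ are all distinct, and $2ln\pm p\ge ln$. By the Cauchy--Schwarz inequality, the squared biases therefore sum to at most $c_0n^{-2\mu_0}\|f\|_{\mu_0}^2\le c_0\beta^{-\mu_0}\|f\|_{\mu_0}^2$. The omitted modes contribute $\sum_{p^2>\beta}f_p^2\le\beta^{-\mu_0}\|f\|_{\mu_0}^2$.
\end{proof}

Next we describe the regularized problem. Put\footnote{The definition $\PP=A_1\Delta$ in \cite{NTT} has a sign misprint. The estimate of $\PP-\PP_\rho$ there uses the operator written here.}
\[
\PP v=-A_1v_{xx},\qquad \PP_\rho v=\sum_{A_1p^2\le\rho}A_1p^2v_p\psi_p,\qquad \overline A=\min(\widehat A,A_0).
\]
In \cite{NTT} it is assumed that $\widehat A\le A_0$, in which case $\overline A=\widehat A$. Taking the minimum makes that assumption unnecessary. Define
\[
\LL v=v_t-(\overline Av_x)_x-(\PP-\PP_\rho)v=v_t+\big((A_1-\overline A)v_x\big)_x+\PP_\rho v .
\]
The regularized problem is
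\begin{equation}\label{regu}
\LL U=F(U,U_x)+\widehat G,\qquad U|_{\partial\Omega}=0,\qquad U(T)=\widehat H .
\end{equation}
We call $F:\mathbb R^2\to\mathbb R$ a \emph{Lipschitz cut-off} if
\begin{equation}\label{lip}
F(v,z)=vz\ \text{ on }[-Q,Q]^2,\qquad |F(v,z)-F(v',z')|\le Q\big(|v-v'|+|z-z'|\big)\ \text{ on }\mathbb R^2 .
\end{equation}
An example is $\chi(v)\chi(z)$ with $\chi(v)=\max(-Q,\min(v,Q))$. The cut-off printed in \cite{NTT} is
\[
F^0(v,z)=vz\ \text{ if }|\max(v,z)|\le Q,\qquad F^0(v,z)=Q^2\ \text{ otherwise}.
\]

Solutions are understood in the weak sense, in the space
\[
W=\{w\in L^2(0,T;\HH^1):\ w_t\in L^2(0,T;\HH^{-1})\}.
\]
Recall that $W\subset C([0,T];L^2(\Omega))$, and that for $w\in W$ the function $\|w\|^2$ is absolutely continuous with derivative $2\langle w_t,w\rangle$. Lions' theorem \cite[Theorem 10.9]{Brezis} reads as follows. \emph{Let $a(t;\cdot,\cdot)$ be uniformly bounded bilinear forms on $\HH^1$, measurable in $t$, with $a(t;v,v)\ge c\|v\|_1^2-c'\|v\|^2$ for constants $c>0$ and $c'$. Then for $g\in L^2(0,T;\HH^{-1})$ and $h\in L^2(\Omega)$ there is exactly one $w\in W$ with $w_t+a(t;w,\cdot)=g$ and $w(0)=h$.}

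Finally, put
\[
\nu=A_1-A_0,\qquad \eta=\frac{\nu}{4A_1}\in\Big(0,\frac14\Big],\qquad \lambda=2(1-\eta)\rho+\frac{16Q^2}{\nu}.
\]

\begin{lemma}\label{lem:energy}
Let $\overline A$ be bounded. Suppose that $w\in W$ and $\LL w=f+r$, where $f\in L^2(0,T;L^2(\Omega))$ and $r\in L^2(0,T;\HH^{-1})$. Then for $0\le t\le T$,
\begin{equation}\label{energy}
e^{\lambda t}\|w(t)\|^2+\nu\int_t^Te^{\lambda s}\Big(\|w_x\|^2-\frac{\|f\|^2}{16Q^2}\Big)ds
\le e^{\lambda T}\Big(\|w(T)\|^2+\frac2\nu\int_t^T\|r\|_{-1}^2\,ds\Big).
\end{equation}
\end{lemma}

\begin{proof}
The number $\langle\PP_\rho w,w\rangle$ is at most $\rho\|w\|^2$ and at most $A_1\|w_x\|^2$. So it is at most their convex combination $(1-\eta)\rho\|w\|^2+\frac\nu4\|w_x\|^2$. Pair the equation with $2w$, and use $A_1-\overline A\ge\nu$ and Young's inequality:
\begin{align*}
-\frac d{dt}\|w\|^2+2\nu\|w_x\|^2
&\le2\langle\PP_\rho w,w\rangle+2\|f\|\,\|w\|+2\|r\|_{-1}\|w_x\|\\
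&\le\lambda\|w\|^2+\nu\|w_x\|^2+\frac{\nu}{16Q^2}\|f\|^2+\frac2\nu\|r\|_{-1}^2 .
\end{align*}
Multiply this inequality at time $s$ by $e^{\lambda s}$ and integrate over $(t,T)$.
\end{proof}

\section{Regularized solutions of the backward Burgers' problem}\label{sec3}

We can now state and prove the corrected theorem.

\begin{theorem}\label{main}
Let $\mu_0>1/2$, $H\in\HH^{\mu_0}$ and $A,G\in L^\infty(0,T;\HH^{\mu_0})$, with $A\le A_0$. Let $F$ be a Lipschitz cut-off.

{\rm(a)} For every realization of the noise, problem \eqref{regu} has a unique solution $U\in W\subset C([0,T];L^2(\Omega))$. It depends measurably on the noise.

{\rm(b)} Suppose that \eqref{problem} has a solution $u\in L^\infty(0,T;\ZZ_\gamma)$, $\gamma\ge0$. Then $M=\max(\|u\|_{L^\infty},\|u_x\|_{L^\infty})$ is finite. If $\beta<n^2$ and $Q\ge3M$, then for every $t\in[0,T]$,
\begin{align}
\E\|U(t)-u(t)\|^2
&\le Ce^{\lambda(T-t)}\Big(\beta^{1/2}\frac{V^2}{n}+\beta^{-\mu_0}+(T-t)\rho^{-\gamma}e^{-2\rho T}\Big)\label{sharp}\\
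&\le C_t\exp\Big(\frac{16Q^2T}{A_1-A_0}\Big)e^{-2\rho t}
\max\Big(e^{2\rho T}\beta^{1/2}\frac{V^2}{n},\ e^{2\rho T}\beta^{-\mu_0},\ \rho^{-2\gamma}\Big).\label{order}
\end{align}
The constants do not depend on $n,\beta,\rho,Q,V$ or $F$, and $C$ does not depend on $t$.

{\rm(c)} Under the hypotheses of {\rm(b)}, let $U$ instead be a measurable solution of \eqref{regu} with the cut-off $F^0$, defined on an event $\mathcal E$. Then the same bounds hold for $\E\big[{\bf 1}_{\mathcal E}\|U(t)-u(t)\|^2\big]$.
\end{theorem}

The conditions $\beta<n^2$ and $Q\ge3M$ make precise the words ``for $n$ large enough'' in \cite{NTT}. There $V>0$ is fixed, $Q_n\to\infty$, and the bound at $t=0$ is required to tend to zero. For \eqref{order}, this requirement forces $\beta_n=o(n^2)$.

\begin{proof}
(a) Fix the noise. The Brownian paths are continuous, so $\overline A$ and $\widehat G$ are bounded. Give $X=L^2(0,T;\HH^1)$ the norm $\|v\|_X^2=\int_0^Te^{\lambda s}\|v_x\|^2ds$. For $v\in X$, let $\Phi v\in W$ solve the linear problem
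\[
\LL(\Phi v)=F(v,v_x)+\widehat G,\qquad(\Phi v)(T)=\widehat H .
\]
It exists and is unique by Lions' theorem, applied in reversed time to the form $\langle(A_1-\overline A)y_x,z_x\rangle-\langle\PP_\rho y,z\rangle$. By \eqref{lip}, the function $f=F(v,v_x)-F(v',v'_x)$ satisfies $\|f\|\le2Q\|(v-v')_x\|$. Thus \eqref{energy}, with $w=\Phi v-\Phi v'$, $r=0$ and $t=0$, gives
\[
\|\Phi v-\Phi v'\|_X\le\tfrac12\|v-v'\|_X .
\]
The unique fixed point of $\Phi$ is the unique solution of \eqref{regu}.

For measurability, let primes refer to a second realization. Then $w=U'-U$ satisfies $\LL'w=f+r$ with $\|f\|\le2Q\|w_x\|$ and $r=\widehat G'-\widehat G+((\overline A'-\overline A)U_x)_x$. By \eqref{energy}, $U\in C([0,T];L^2(\Omega))$ is a continuous function of $(\epsilon,\xi)\in\mathbb R^n\times C([0,T];\mathbb R^n)$.

\medskip
(b) By the Cauchy--Schwarz inequality, $\sum_pp|u_p|\le C\|u\|_{\ZZ_\gamma}$, so $M<\infty$. Equation \eqref{problem} shows that $u\in W$. The error $w=U-u$ satisfies $\LL w=f+r$, where
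\[
f=F(U,U_x)-uu_x,\qquad r=\widehat G-G+\big((\overline A-A)u_x\big)_x+(\PP-\PP_\rho)u .
\]
From \eqref{lip} we need only the weaker property
\begin{equation}\label{onepoint}
|F(v,z)-ab|\le2Q\big(|v-a|+|z-b|\big)\qquad\text{for }v,z\in\mathbb R,\quad|a|,|b|\le Q/3 .
\end{equation}
It gives $\|f\|\le4Q\|w_x\|$. The integral on the left of \eqref{energy} is therefore nonnegative, and
\begin{equation}\label{pathwise}
\|U(t)-u(t)\|^2\le e^{\lambda(T-t)}\Big(\|\widehat H-H\|^2+\frac2\nu\int_t^T\|r\|_{-1}^2\,ds\Big).
\end{equation}
Since $A\le A_0$, we have $|\overline A-A|\le|\widehat A-A|$. Also $\|(\PP-\PP_\rho)u\|_{-1}^2=A_1^2\sum_{A_1p^2>\rho}p^2u_p^2$. Hence, at almost every time,
\[
\|r\|_{-1}\le\|\widehat G-G\|+M\|\widehat A-A\|+A_1(A_1/\rho)^{\gamma/2}e^{-\rho T}\|u\|_{\ZZ_\gamma}.
\]
Take expectations in \eqref{pathwise}, and apply Lemma \ref{lem:regression} to $H$, $G(\cdot,s)$ and $A(\cdot,s)$ with $\sigma^2=V^2\max(1,T)$. This proves \eqref{sharp}.

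To pass to \eqref{order}, put $\tau=T-t$. Then $e^{\lambda\tau}\le e^{16Q^2T/\nu}e^{2\rho\tau}e^{-2\eta\rho\tau}$. The quantity $\tau\rho^{-\gamma}e^{-2\eta\rho\tau}$ vanishes for $\tau=0$. For $\tau>0$ it is at most $C\tau^{1-\gamma}\rho^{-2\gamma}$, because $y^\gamma e^{-2\eta y}$ is bounded on $(0,\infty)$.

\medskip
(c) It suffices to check \eqref{onepoint} for $F^0$, since \eqref{pathwise} then holds on $\mathcal E$. If $|\max(v,z)|\le Q$, we may assume by symmetry that $|v|\le Q$, and we write $vz-ab=v(z-b)+b(v-a)$. Otherwise $|v|$ or $|z|$ exceeds $Q$. Then the right side of \eqref{onepoint} is at least $\frac43Q^2$, while the left side is at most $\frac{10}9Q^2$.
\end{proof}

The remarks below compare the theorem with the printed one. They are not used in its proof.

\begin{remark}[Comparison of the rates]\label{rem:compare}
Assume the hypotheses of part (b). The bound \eqref{order} is $O(R_n(t))$ if $V^2=O(n^{1-4\mu})$, and also if $V$ is fixed and $\beta=O(n^{2/(2\mu_0+1)})$.

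The constant $C_t$ can be taken independent of $t$ if $\gamma\le1$. The same is true for every $\gamma$ if $u\in L^\infty(0,T;\ZZ_{2\gamma})$, by \eqref{sharp} with $2\gamma$ in place of $\gamma$. This covers the stronger norm, with weight $p^{4+4\gamma}e^{2TA_1p^2}$, that is actually used in the proof of \cite[Lemma 2.1]{NTT}.

Now fix $V$ and put $\alpha=2\mu_0/(2\mu_0+1)$. Choose $\beta=n^{2/(2\mu_0+1)}$, $e^{2\rho T}=n^\alpha$, and $Q\to\infty$ with $Q^2=o(\log n)$. Then \eqref{sharp} gives
\[
\sup_{0\le t\le T}\E\|U(t)-u(t)\|^2\le n^{-\alpha\eta+o(1)},
\]
even for $\gamma=0$. In particular, \eqref{problem} has at most one solution in $L^\infty(0,T;\ZZ_0)$. By contrast, $R_n(0)\to0$ forces $\rho=O(\log n)$, so $R_n(0)$ decays no faster than $(\log n)^{-2\gamma}$.
\end{remark}

\begin{remark}[The printed rate fails]\label{rem:rate}
Take $A=\sin x$, $H=G=u=0$, $\mu_0=\gamma=1$ and $\sigma_k=\sigma>0$. For large $n$, let $\beta=n$, $e^{2\rho T}=n^{3/4}$ and $e^{16Q^2T/\nu}=\rho$. For every $\mu>1/2$ we have $R_n(0)\to0$, and so $R_n(T)=o(n^{-3/4})$. But $U(T)=\widehat H$ for any cut-off, and the variance computation in Lemma \ref{lem:regression} gives
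\[
\E\|U(T)-u(T)\|^2=\pi\sigma^2\lfloor\sqrt n\rfloor/n\sim\pi\sigma^2n^{-1/2}.
\]
\end{remark}

\begin{remark}[Existence can fail for $F^0$]\label{rem:cutoff}
The function $F^0(v,0)$ jumps from $0$ to $Q^2$ at $v=Q$. We show that, for a fixed $n\ge2$ and positive noise levels, problem \eqref{regu} with $F^0$ can be unsolvable with positive probability. Take
\[
A=0,\quad A_0=\tfrac12,\quad A_1=1,\quad H=3\sin x,\quad G=-8\sin x,\quad\beta=1,\quad\rho=\tfrac12,\quad Q=3 .
\]
Then $\PP_\rho=0$, $\widehat H=h\sin x$, $\widehat A=a(t)\sin x$ and $g:=-\widehat G=(8+b(t))\sin x$. For every $\delta\in(0,\frac12)$, the event that $3-\delta<h<3$ and $|a|,|b|<\delta$ on $[0,T]$ has positive probability. Suppose that a solution exists for a realization in this event. In the variable $s=T-t$, and with $B=1-\widehat A\ge\frac12$, it satisfies
\[
U_s-(BU_x)_x=g-F^0(U,U_x),\qquad U|_{s=0}=h\sin x .
\]
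Where $U>3$ we have $F^0=9\ge g$, so testing with $(U-3)_+$ gives $U\le3$. Since $g\ge0$ and $|F^0(v,z)|\le3(|v|+|z|)$, testing with $\min(U,0)$ and applying Gronwall's inequality gives $U\ge0$. For $0\le v\le3$ we have $F^0(v,z)\le3|z|$. Hence
\[
N(U):=U_s-(BU_x)_x+3|U_x|\ge g .
\]
Let $Y=h\sin x+s(1-11\cos^2x)$. For $s=0$, $h=3$ and $a=b=0$, and with $c=|\cos x|$,
\[
g-N(Y)=5\sin x-1+11c^2-9c\ge6c^2-9c+4\ge\tfrac58 .
\]
By continuity, we can fix nonrandom $0<\delta<s_0<\min(T,\frac12)$ such that $N(Y)\le g$ for $s\le s_0$ on the above event. We have $Y=U$ at $s=0$ and $Y\le0$ on $\partial\Omega$. Testing $N(Y)-N(U)\le0$ with $(Y-U)_+$ and applying Gronwall's inequality gives $Y\le U\le3$ for $s\le s_0$. This contradicts $Y(\pi/2,s_0)=h+s_0>3$.
\end{remark}

\end{document}
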